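\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Near Minimax Optimal Leave One Out Bound\\ with Limited Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic rule that chooses among $M$ real-valued experts cannot have
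vanishing excess loss if it sees only past labels. Gao and Qian showed that it
attains the randomized rate if it sees all $n$ labels except the one being
predicted. We ask how far ahead it has to look. Suppose that each prediction
may use the past labels and the next $w$ labels. Let the loss be any continuous
nondecreasing function of absolute error that vanishes at zero and has maximum
$B$, and let the best expert have average loss at most $r$. We prove that the
minimax excess loss is
\[
 \min\Bigl\{B,\ \sqrt{\frac{Br\log M}{n}}+\frac{B\log M}{n}
       +\min\Bigl\{r,\frac{B}{w+1}\Bigr\}\Bigr\}
\]
up to a factor $O(\log^3(w+2))$. Another version of our bound has no extra
logarithms except on the term $B/(w+1)$. In the worst case, a lookahead of order
$\sqrt{n/\log M}$ is therefore necessary, and up to logarithmic factors
sufficient, to replace randomization. The main tool is a rounding lemma that
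matches any fixed mixture of experts deterministically, at a total extra loss
of $O(B\log^2 n)$ over all $n$ predictions.
\end{abstract}

\section{Introduction}

A learner predicts $n$ labels in order, each time by selecting the prediction of
one of $M$ known experts. It has no random bits. When it predicts label $t$, it
is shown all earlier labels and also the labels $t+1,\ldots,t+w$. How large must
$w$ be for the learner to do almost as well as the best expert on every sample?
The labels are arbitrary, so the later ones carry no statistical information
about the hidden one. They can, however, be used to coordinate the predictions.

The two extreme values of $w$ are understood. The case $w=0$ is sequential
prediction. It has been known since Cover~\cite{cover} that a deterministic rule
can then be made to err in every round, whereas a randomized rule has small
regret. If the losses lie in $[0,1]$ and the best expert has total loss $L^*$,
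sampling from exponential weights gives expected regret
$O(\sqrt{L^*\log M}+\log M)$~\cite{fs}. The case $w=n-1$ is transductive
leave-one-out (LOO) prediction. For binary labels, deterministic LOO rules come
from the graph orientations of Haussler, Littlestone, and Warmuth~\cite{hlw} and
Long~\cite{long}. For real labels, Qian and Xu~\cite{qx} and H{\o}gsgaard,
Rebeschini, and Wegel~\cite{hrw} treated convex losses by averaging the experts.
Gao and Qian~\cite{gq} then showed that a deterministic proper rule attains the
randomized rate for every bounded, continuous, nondecreasing function of absolute
error, and that this rate is minimax optimal. Their rule computes exponential
weights from the past and rounds them using all the later labels.

The use of other coordinates in place of random bits is also familiar from hat
guessing and auction design. Butler et al.~\cite{bhkl} studied hat games in
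which each player sees only some of the others. Aggarwal et al.~\cite{afghis}
derandomized auctions in which each price depends on the other bids, losing a
constant factor of the revenue. Ben-Zwi, Newman, and Wolfovitz~\cite{bnw}
reduced the loss to an additive term, of order $\sqrt{n\log n}$ for a fixed
range of bids. Advance information has a different role in filtering with
lookahead~\cite{yjsw} and in classification with a random preview~\cite{ls},
where it is statistically informative about the target.

These methods give some bounds for intermediate $w$. One can cut the sample into
windows of length $m=w+1$ and round exponential weights in each window. For a
label set of fixed finite size, the Koml\'os-based rounding
of~\cite[Lemma~4.1]{gq} costs $O(1)$ per window. Real labels are harder.
Discretizing the losses at precision $\varepsilon$ and applying the same lemma
costs $O(\varepsilon m+\sqrt{M/\varepsilon})$ per window, which is at best of
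order $(Mm)^{1/3}$. The method of~\cite{bnw} costs order $\sqrt{m\log(Mm)}$. Even
for two experts, the better of these two bounds needs $w$ of order $n^{3/4}$ to
give regret $O(\sqrt n)$.

We prove that the true cost per window is at least constant and at most
polylogarithmic. For every class and loss as in~\cite{gq}, one deterministic
proper rule with lookahead $w$ has total excess loss
\begin{equation}
 O\Bigl(\sqrt{L^*\log M}+\log M
   +\min\Bigl\{L^*,\ \frac nm\log^2(2m)\log(Mm)\Bigr\}\Bigr)
 \label{eq:intro}
\end{equation}
on every sample, and no rule can avoid a term of order $\min\{L^*,n/m\}$. A
variant of the rule is optimal within a factor $O(\log^3(2m))$ that does not
depend on $n$, $M$, or $L^*$. When $L^*$ is large compared with $\log M$, the
lookahead required for the randomized rate is thus $n/\sqrt{L^*\log M}$, up to
logarithmic factors.

The new ingredient is the rounding lemma of Section~\ref{sec:tree}, in which
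each hidden label only has to influence the earlier predictions through a very
short message. Its analysis borrows two ideas from balanced allocations: the
hyperbolic cosine potential, as used by Peres, Talwar, and Wieder~\cite{ptw}, and
the layered induction of Azar et al.~\cite{abku}. The median bound, the encoding
of labels by rounded losses, and the geometric scales follow~\cite{gq}. We do not
use the Koml\'os theorem.

\section{Problem setup}

\subsection{Settings and notations}

Let $n,M\ge2$ and $\F=\{f^{(1)},\ldots,f^{(M)}\}\subseteq[0,1]^{[n]}$. As
in~\cite{gq}, call $\psi:[0,1]\to[0,1]$ \emph{admissible} if it is continuous and
nondecreasing, $\psi(0)=0$, and $B=\psi(1)>0$. For labels $y\in[0,1]^n$ and an
interval $I\subseteq[n]$, put
\[
 \ell_t(a)=\frac{\psi(|f^{(a)}(t)-y_t|)}{B}\in[0,1],\qquad
 L_I^*=\min_{a\in[M]}\sum_{t\in I}\ell_t(a),\qquad L^*=L^*_{[n]}.
\]
Fix $0\le w\le n-1$ and write $m=w+1$. A deterministic proper \emph{rule with
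lookahead $w$} is a family $A$ of Borel maps
\[
 a_t=a_t\bigl(y_1,\ldots,y_{t-1};\ y_{t+1},\ldots,y_{\min\{n,t+w\}}\bigr)\in[M].
\]
It predicts $f^{(a_t)}(t)$, and its excess loss is
$\Reg(A,y)=\sum_{t=1}^n\ell_t(a_t)-L^*$. Multiplication by $B/n$ converts these
totals to the averages in the abstract. The letters $C$ and $c$, without
subscripts, denote positive universal constants whose values may change.

A vector with entries in $[0,1]$ is a \emph{valley} if it is first nonincreasing
and then nondecreasing. Its total variation is at most $2$. At coordinate $t$ we
always order the experts by their predictions, breaking ties by index. In this
order $\ell_t$ is a valley for every $y_t$. Given a distribution $\pi$ on the
experts, place them in this order on $[0,1)$ as consecutive half-open intervals
of lengths $\pi(a)$. We call this the \emph{layout} of $\pi$ at $t$. The
\emph{$u$-quantile} is the expert whose interval contains $u$.

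The external tool for our rounding is the symmetric Lov\'asz local
lemma~\cite[Corollary~5.1.2]{as}.

\begin{theorem}\label{thm:lll}
Suppose that each of finitely many events has probability at most $p$ and is
mutually independent of all but at most $d$ of the others. If $ep(d+1)\le1$, then
with positive probability none of them occurs.
\end{theorem}

\subsection{Main results}

\begin{theorem}[Limited lookahead]\label{thm:upper}
Let $(\sigma,\kappa)$ be either of the pairs
\[
 \mathrm{(a)}\ \ \bigl(1,\ \log^2(2m)\log(Mm)\bigr),\qquad\qquad
 \mathrm{(b)}\ \ \bigl(\log^3(2m),\ \log^3(2m)\bigr).
\]
For every $\F$ and admissible $\psi$, there is a deterministic proper rule $A$
with lookahead $w$ such that, for every $y\in[0,1]^n$,
\[
 \Reg(A,y)\le C\Bigl(\sqrt{\sigma L^*\log M}+\log M
      +\min\Bigl\{L^*,\frac{\kappa n}{m}\Bigr\}\Bigr).
\]
\end{theorem}

For $0\le L\le n$, define the minimax excess loss
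\[
 \mathcal V=\sup_{|\F|\le M}\ \inf_{A}\ \sup_{y:\,L^*\le L}\Reg(A,y),
\]
where $A$ ranges over deterministic proper rules with lookahead $w$. The next
theorem shows that each term of Theorem~\ref{thm:upper} is needed.

\begin{theorem}[Minimax optimality up to logarithms]\label{thm:minimax}
Let
\[
 \mathcal R=\min\Bigl\{n,\ \sqrt{L\log M}+\log M
       +\min\Bigl\{L,\frac nm\Bigr\}\Bigr\}.
\]
For every admissible $\psi$,
\[
 c\,\mathcal R\le\mathcal V\le C\log^3(2m)\,\mathcal R.
\]
Moreover, if $n\ge20m$ and $\F$ consists of the two constant experts $0$ and $1$,
then every deterministic proper rule with lookahead $w$ has
$\Reg(A,y)\ge\frac16\lfloor n/(4m)\rfloor$ for some $y\in\{0,1\}^n$.
\end{theorem}

\subsection{Proof architecture}

The local lemma derandomizes a LOO rule at a cost governed by the variance of its
loss. In Section~\ref{sec:rounding} we first replace a sequential randomized rule
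by a LOO rule whose variance is offset by a decrease in its mean loss. This
requires the sequential rule to stay near a reference distribution that all
coordinates know. Section~\ref{sec:weights} gives a version of exponential weights
that does so and pays for each change of reference. Section~\ref{sec:proof}
combines these tools to prove Theorem~\ref{thm:upper}.
Section~\ref{sec:discussion} proves the lower bounds.

\section{Exponential weights with restarts}\label{sec:weights}

For distributions $\pi,p$ on $[M]$, write
\[
 d(\pi,p)=1-\sum_a\sqrt{\pi(a)p(a)}
         =\frac12\sum_a\bigl(\sqrt{\pi(a)}-\sqrt{p(a)}\bigr)^2 .
\]
Fix $0<\eta\le1/10$, $\theta>0$, and cost vectors $c_t\in[0,1]^M$ on an interval
$I$. The algorithm divides $I$ into \emph{blocks}. Each block has a
\emph{reference} distribution $\pi$, which is uniform for the first block. In the
first round of a block $p_t=\pi$. After round $t$, put
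\[
 h_t=\ip{p_t}{c_t},\qquad Z_t=\ip{p_t}{e^{-2\eta c_t}},\qquad
 p_t'=p_te^{-2\eta c_t}/Z_t .
\]
If $d(\pi,p_t')>\theta$, the block ends with a \emph{forced restart}. We may also
end it for any other reason. If it continues, $p_{t+1}=p_t'$. If the block $J$
ends, the next reference is proportional to $\pi e^{-\eta c_J}$, where
$c_J=\sum_{t\in J}c_t$. Thus the learning rate is $2\eta$ within a block and
$\eta$ between blocks, and $d(\pi,p_t)\le\theta$ in every round. Write
$H_J=\sum_{t\in J}h_t$.

Halving the rate produces a negative Hellinger term. The underlying identity is
familiar from tempered posteriors~\cite{wh}, and negative terms in regret bounds
were used to pay for restarts in~\cite{hzc}.

\begin{lemma}\label{lem:weights}
If there are $N$ forced restarts, then
\begin{equation}
 (1-\eta)H_I+\frac{\theta}{\eta}N\le\min_a c_I(a)+\frac{\log M}{\eta}.
 \label{eq:weights}
\end{equation}
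If a block starts at $s$ with reference $\pi_0$, then
$p_t\le\exp(2\eta\sum_{s\le u<t}h_u)\,\pi_0$ for all $t\ge s$ in $I$.
\end{lemma}

\begin{proof}
For a block $J$ with reference $\pi$ and last round $k$, put
$Y_J=\ip{\pi}{e^{-\eta c_J}}$. Since
$p_k'=\pi e^{-2\eta c_J}/\prod_{t\in J}Z_t$,
\[
 Y_J=\bigl(1-d(\pi,p_k')\bigr)\prod_{t\in J}Z_t^{1/2}.
\]
Convexity gives $Z_t\le1-(1-e^{-2\eta})h_t\le e^{-2\eta(1-\eta)h_t}$. The product
of the $Y_J$ telescopes, so
\[
 \frac1M\sum_ae^{-\eta c_I(a)}=\prod_JY_J
 \le\exp\{-\theta N-\eta(1-\eta)H_I\}.
\]
Taking logarithms proves \eqref{eq:weights}. For the second claim, Jensen's
inequality gives $Z_t\ge e^{-2\eta h_t}$. Within a block, $p_t'\le p_t/Z_t$.
Across a block, the reference grows by a factor at most $1/Y_J$, and
$Y_J\ge\ip{\pi}{e^{-2\eta c_J}}=\prod_{t\in J}Z_t$.
\end{proof}

Within a block, the experts whose weights have moved far from the reference have
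little mass. Those whose weights have grown also account for little of the cost.

\begin{lemma}\label{lem:surplus}
In every round of a block $J$ with reference $\pi$,
\begin{equation}
 p_t\{a:p_t(a)>4\pi(a)\}\le8\theta,\qquad
 \pi\{a:p_t(a)<\pi(a)/4\}\le8\theta .
 \label{eq:mass}
\end{equation}
The surplus $s_t=(p_t-8\pi)^+$ satisfies
$\sum_{t\in J}\ip{s_t}{c_t}\le32\theta H_J$.
\end{lemma}

\begin{proof}
On the first set in \eqref{eq:mass} we have $(\sqrt{p_t}-\sqrt\pi)^2\ge p_t/4$.
Summing gives the first bound, and the second is symmetric.

Let $\Psi(p)=\sum_a(p(a)-6\pi(a))^+$. We have $\frac34p_t\le p_t'\le\frac43p_t$
and
\[
 p_t'-p_t\le p_t\bigl(e^{2\eta h_t-2\eta c_t}-1\bigr)
 \le p_t\bigl[(e^{2\eta h_t}-1)-(1-e^{-2\eta c_t})\bigr]
 \le p_t(4\eta h_t-\eta c_t).
\]
Consider the change in the term of $\Psi$ belonging to expert $a$. It is zero if
$p_t(a)\le4\pi(a)$. It is at most $4\eta h_tp_t(a)$ if
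$4\pi(a)<p_t(a)\le8\pi(a)$. It equals $p_t'(a)-p_t(a)$ if $p_t(a)>8\pi(a)$. By
\eqref{eq:mass},
\[
 \Psi(p_t')-\Psi(p_t)\le32\eta\theta h_t-\eta\ip{s_t}{c_t}.
\]
Sum over $J$, using $\Psi(\pi)=0$ and $\Psi\ge0$.
\end{proof}

\section{Leave-one-out rounding at polylogarithmic cost}\label{sec:rounding}

Fix $0<\lambda\le2^{-10}$. For a distribution $q$ on a finite set and a loss
vector $\ell$ with entries in $[0,1]$, define the penalized loss
\[
 F(q,\ell)=\ip q\ell+\lambda\Var_q(\ell).
\]
Then $\ip q\ell\le F(q,\ell)\le(1+\lambda)\ip q\ell$. Also $F$ is nondecreasing in
$\ell$, since its derivative in $\ell(a)$ is
$q(a)[1+2\lambda(\ell(a)-\ip q\ell)]\ge0$. A subscript $-t$ means that coordinate
$t$ is omitted.

\subsection{From penalized loss to deterministic loss}

The first lemma is a variance-sensitive version of the derandomization
in~\cite{bnw}.

\begin{lemma}\label{lem:lll}
Let $z$ range over a product of at most $m$ alphabets, each of size at most $K$.
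Let $q_t(z_{-t})$ be distributions on a finite action set, and let $g_t(\cdot,z)$
be loss vectors with entries in $[0,1]$. There are maps $a_t(z_{-t})$ such that,
for every $z$,
\[
 \sum_tg_t\bigl(a_t(z_{-t}),z\bigr)
 \le\sum_tF\bigl(q_t(z_{-t}),g_t(\cdot,z)\bigr)+\frac{\log(emK)}\lambda .
\]
\end{lemma}

\begin{proof}
Draw $a_t(z_{-t})$ from $q_t(z_{-t})$, independently for all pairs $(t,z_{-t})$.
Since $e^u\le1+u+u^2$ for $u\le1$, centering gives
$\E_{a\sim q}e^{\lambda\ell(a)}\le e^{\lambda F(q,\ell)}$. By Markov's inequality,
the bound fails at a given $z$ with probability at most $1/(emK)$. This event
shares variables only with the events at sequences that differ from $z$ in one
coordinate. There are at most $m(K-1)$ of these, so Theorem~\ref{thm:lll} applies.
\end{proof}

\subsection{A short tag pays for the variance}

Let $Q\ge16$ be a power of two and let $0<\rho\le1/64$. Call a distribution $p$ on
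$[Q]$ \emph{regular} if $p(i)\le16/Q$ for all $i$ and, for every integer
$k\in[\rho Q,Q]$, the first $k$ points and the last $k$ points each have mass at
least $k/(16Q)$. We show that $\log_2\log_2Q+O(1)$ bits of information about a
valley suffice to offset the variance penalty for all regular $p$ at once.

\begin{lemma}\label{lem:tag}
There are a set $\T$ of at most $4\log_2Q$ tags, a tag $j(\ell)\in\T$ for each
valley $\ell\in[0,1]^Q$, and distributions $q(p,j)$ on $[Q]$, such that for every
regular $p$ and every valley $\ell$,
\[
 F\bigl(q(p,j(\ell)),\ell\bigr)\le(1+128\lambda\rho)\ip p\ell .
\]
\end{lemma}

\begin{proof}
Let $k_0$ be the least number in $\{1,2,4,\ldots\}$ with $k_0\ge\rho Q$. Cut $[Q]$
after positions $k$ and $Q-k$ for $k=k_0,2k_0,\ldots,Q/2$. This gives at most
$2\log_2Q$ cells. A tag is a cell $S$ together with one of its endpoints $z$. The
tag of $\ell$ uses the cell containing the first minimizer of $\ell$. If $S$ is
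the first or last cell, $z$ is its inner endpoint. Otherwise $z$ is the endpoint
with smaller loss, the left one in a tie. Set
\[
 q(p,(S,z))=\tau\,p|_S+\bigl(1-\tau p(S)\bigr)\delta_z ,
\]
where $p|_S$ is the unnormalized restriction, $\tau=1/(1+\lambda)$ for the two end
cells, and $\tau=1/(1-\lambda)$ for the other cells. A cell of the latter kind has
at least $\max\{|S|,k_0\}$ points on each side. By regularity, each side has mass
at least $p(S)/256$. In particular $\tau p(S)\le1$, so $q$ is a distribution.

Now let $(S,z)=j(\ell)$ and $x=\ell-\ell(z)$. Then $x\ge0$ outside $S$. Let $X^+$
and $X^-$ be the sums over $S$ of the positive and negative parts of $p(i)x(i)$.
Since $\Var_q(\ell)\le\ip q{x^2}\le\ip q{|x|}$,
\begin{equation}
 F(q,\ell)\le\ell(z)+\tau(1+\lambda)X^+-\tau(1-\lambda)X^- .
 \label{eq:tag}
\end{equation}

Suppose that $S$ is not an end cell, and let $g\ge0$ be the value of $x$ at its
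other endpoint. Then $x\le g$ on $S$, and $x\ge g$ beyond that endpoint. Hence
$X^+\le g\,p(S)$ and
\[
 \ip p\ell\ge\ell(z)+X^+-X^-+\frac{g\,p(S)}{256}
 \ge\ell(z)+\frac{257}{256}X^+-X^- .
\]
This is at least the right side of \eqref{eq:tag}, because
$(1+\lambda)/(1-\lambda)\le257/256$.

If $S$ is an end cell, comparison of \eqref{eq:tag} with
$\ip p\ell\ge\ell(z)+X^+-X^-$ gives $F(q,\ell)\le\ip p\ell+2\lambda X^-$. Here
$p(S\setminus\{z\})\le16(k_0-1)/Q\le32\rho\le1/2$. Therefore
$\ell(z)\le2\ip p\ell$ and $X^-\le32\rho\,\ell(z)\le64\rho\ip p\ell$.
\end{proof}

\subsection{Rounding without knowing the tag}\label{sec:tree}

A LOO rule does not know the tag of the hidden loss vector. The next lemma shows
that this ignorance costs only $O(\log^2Q)$ in total over $Q$ rounds. An
\emph{input} is a sequence $(p_t,\ell_t)_{t=1}^Q$ in which each $p_t$ is regular
with entries in $Q^{-2}\mathbb Z$, and each $\ell_t\in[0,1]^Q$ is a valley with
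entries in $Q^{-1}\mathbb Z$.

\begin{lemma}[Tree rounding]\label{lem:tree}
There are distributions $q_t=q_t(p_1,\ldots,p_t;\ell_{-t})$ on $[Q]$ such that,
for every input and every $s\le Q$,
\[
 \sum_{t\le s}F(q_t,\ell_t)
 \le(1+128\lambda\rho)\sum_{t\le s}\ip{p_t}{\ell_t}+C\log^2Q .
\]
The constant $C$ does not depend on $\lambda$ or $\rho$.
\end{lemma}

\begin{proof}
\textbf{Step one. Build a random tree.}
Take a complete tree with its root at level $Q$ and its leaves at level $0$. Every
internal node has $K=2|\T|$ children, indexed by $\{1,2\}\times\T$. A node at level
$t$ will record what coordinate $t$ has read from the later coordinates. Its
children are the possible messages of coordinate $t$ itself.

Give every internal node an independent \emph{seed}. It consists of independent
uniform elements $i_1,i_2\in[Q]$ and $j'\in\T$, and independent uniform variables
on $[0,1]$ that drive the random choices below. The same seeds are used for all
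inputs.

Fix an input and put $h_t=\ip{p_t}{\ell_t}$. We define a \emph{debt} $D(v)$ and a
\emph{rank} $r(v)$ at each node. Both are zero at the leaves. At a node $v$ of
level $t\ge1$, proceed as follows.
\begin{enumerate}
\item The \emph{true child} $v^*$ is the child $(b,j(\ell_t))$, where
$b\in\{1,2\}$ is the first index minimizing $\ell_t(i_b)$.
\item Accept the pair $(i_1,i_2)$ with probability $Q^2p_t(i_1)p_t(i_2)/256$. If
it is accepted, let $(b',j')$ be the child with larger debt among $(1,j')$ and
$(2,j')$, breaking ties by a fair coin, and set $i(v)=i_{b'}$. Otherwise draw
$i(v)$ from $p_t$. Put
\[
 D(v)=D(v^*)+\ell_t(i(v))-h_t .
\]
\item If some child has rank at least $2$, then $v$ \emph{serves} the first child
of maximal rank. If that child has tag $j$, the output of $v$ is $q(p_t,j)$. If no
child is served, the output is $\delta_{i(v)}$.
\item Say that $v$ \emph{misses} if it serves a child other than $v^*$. With a
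threshold $T>0$ chosen below, put
\[
 r(v)=\max\bigl\{r(v^*)+\mathbf 1\{v\text{ misses}\},\
                 2\cdot\mathbf 1\{D(v)>T\}\bigr\}.
\]
\end{enumerate}
The debts do not depend on the ranks. The debt and rank of a node depend only on
the seeds in its subtree. Hence the pairs $(D,r)$ at the children of $v$ are
independent and identically distributed, and they are independent of the seed of
$v$.

\medskip\noindent
\textbf{Step two. The debts have exponential tails.}
Fix $v$ at level $t$. Let $D=D(v^*)$, let $D'$ be the debt of the child
$(3-b,j(\ell_t))$, and let $X=\ell_t(i(v))-h_t$. Then $D,D'$ are independent
copies of a debt at level $t-1$, and they are independent of the seed of $v$. The
pair $(i_1,i_2)$ is accepted with probability $1/256$, and given acceptance it has
law $p_t\otimes p_t$. Put
\[
 \gamma=\frac1{256|\T|},\qquad
 \Delta=\frac12\sum_{i,i'}p_t(i)p_t(i')|\ell_t(i)-\ell_t(i')| .
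\]
With probability $\gamma$, the pair is accepted and $j'=j(\ell_t)$. In that case
$i(v)$ is the better of the two actions when $D>D'$, the worse when $D<D'$, and a
fair choice when $D=D'$. If the pair is accepted and $j'\ne j(\ell_t)$, then $b'$
is decided by two other children, so it is a fair bit independent of
$(i_1,i_2,D,D')$. In this case, as in the case of rejection, $X$ has conditional
mean zero. Since $i(v)$ is always one of at most two draws from $p_t$, we obtain
\begin{equation}
 \E[X\mid D,D']=-\gamma\Delta\sgn(D-D'),\qquad
 \E[X^2\mid D,D']\le2\Var_{p_t}(\ell_t)\le2\Delta .
 \label{eq:drift}
\end{equation}
In particular $\E X=0$, so all debts have mean zero.

Let $\alpha=\gamma/24$ and $\varphi(u)=\sinh(\alpha u)$. We claim that
\begin{equation}
 \E|\varphi(D)|\le3\,\E|\varphi(D)-\varphi(D')| .
 \label{eq:median}
\end{equation}
Let $z$ be a median of $D$. Changing signs if necessary, assume $z\ge0$. A median
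minimizes the mean absolute deviation, so
$\E|\varphi(D)-\varphi(z)|\le\E|\varphi(D)-\varphi(D')|$. If $z>0$, then
\[
 \varphi(z)-\varphi(u)\ge\frac{\varphi(z)}{2z}(z-u)\qquad\text{for all }u\le z .
\]
For $u\ge0$ and for $u\le-z$ this follows because $\varphi$ is odd and convex on
$[0,\infty)$. For $-z<u<0$ the left side is at least $\varphi(z)$. As
$\E(z-D)^+\ge z$, we get $\varphi(z)\le2\E|\varphi(D)-\varphi(z)|$, which also
holds when $z=0$. The triangle inequality now gives \eqref{eq:median}.

Let $\Phi_t$ be the value of $\E\cosh(\alpha D(v))$ at level $t$. By symmetry,
\eqref{eq:median}, and $|\sinh|\ge\cosh-1$,
\[
 \E[\varphi(D)\sgn(D-D')]=\tfrac12\E|\varphi(D)-\varphi(D')|
 \ge\tfrac16(\Phi_{t-1}-1).
\]
Since $|X|\le1$, Taylor's theorem gives
$\cosh(\alpha(D+X))\le(1+\alpha^2X^2)\cosh(\alpha D)+\alpha X\varphi(D)$. Thus
\eqref{eq:drift} yields
\[
 \Phi_t\le\Phi_{t-1}+2\alpha^2\Delta\Phi_{t-1}
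          -\frac{\alpha\gamma\Delta}6(\Phi_{t-1}-1)
 =\Phi_{t-1}+\frac{\alpha\gamma\Delta}{12}(2-\Phi_{t-1}).
\]
As $\Phi_0=1$, induction gives $\Phi_t\le2$ for all $t$. Choose
\[
 \varepsilon=\frac1{6K^2Q^3},\qquad
 T=\frac1\alpha\log\frac4\varepsilon\le C\log^2Q .
\]
Markov's inequality gives $\Prob(D(v)>T)\le\varepsilon$ at every node.

\medskip\noindent
\textbf{Step three. The ranks have doubly exponential tails.}
Let $u_k(t)$ be the probability that a node at level $t$ has rank at least $k$. It
is nondecreasing in $t$. A miss requires a child other than $v^*$ with rank at
least $\max\{2,r(v^*)\}$. By independence of the children,
\begin{align*}
 u_1(t)&\le u_1(t-1)+\varepsilon+Ku_2(t-1),\\
 u_2(t)&\le u_2(t-1)+\varepsilon+Ku_1(t-1)u_2(t-1),\\
 u_{k+1}(t)&\le u_{k+1}(t-1)+Ku_k(t-1)^2\qquad(k\ge2).
\end{align*}
We claim that $u_2(t)\le2t\varepsilon$. If this holds below level $t$, the first
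inequality gives $u_1(t-1)\le3KQ^2\varepsilon$. The product term in the second is
then at most $6K^2Q^3\varepsilon^2=\varepsilon$, which proves the claim. Therefore
$U_k=KQ\,u_k(Q)$ satisfies $U_2\le1/2$, and the third inequality gives
$U_{k+1}\le U_k^2$. For $k^*=4+3\log_2Q$ we obtain
\[
 \Prob\bigl(r(\mathrm{root})\ge k^*\bigr)\le2^{-2^{k^*-2}}=2^{-4Q^3}.
\]
There are at most $((Q+1)(Q^2+1))^{Q^2}\le Q^{4Q^2}<2^{4Q^3}$ inputs. Hence some
choice of seeds makes $r(\mathrm{root})<k^*$ for every input. Fix such a choice.

\medskip\noindent
\textbf{Step four. Follow the true path.}
Let $v_Q$ be the root, let $v_{t-1}=v_t^*$, and let $q_t$ be the output of $v_t$.
The node $v_t$ is determined by $\ell_{t+1},\ldots,\ell_Q$. The debts and ranks of
all nodes at level $t-1$ are determined by $(p_u,\ell_u)_{u<t}$. The output uses
only these, the seed of $v_t$, and $p_t$. So $q_t$ has the required form.

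The ranks $r(v_t)$ are nondecreasing in $t$ and increase at every miss. Thus the
path contains fewer than $k^*$ misses, and at each of them $F(q_t,\ell_t)\le2$. Let
$t_0$ be the first $t$ with $r(v_t)\ge2$, or $Q$ if there is none.

If $t\le t_0$, the true child of $v_t$ has rank below $2$ and cannot be served.
Unless $v_t$ misses, $F(q_t,\ell_t)=\ell_t(i(v_t))$. Moreover, for $s\le t_0$,
\[
 \sum_{t\le s}\bigl(\ell_t(i(v_t))-h_t\bigr)=D(v_s)\le D(v_{s-1})+1\le T+1 .
\]
If $t>t_0$, the true child has rank at least $2$, so some child is served. Unless
$v_t$ misses, that child has tag $j(\ell_t)$, and Lemma~\ref{lem:tag} gives
$F(q_t,\ell_t)\le(1+128\lambda\rho)h_t$. Adding these bounds proves the lemma with
additive term $T+1+2k^*$.
\end{proof}

The simplest application is to a mixture that is fixed in advance.

\begin{corollary}\label{cor:fixed}
For every $\F$, admissible $\psi$, and distributions $\pi_1,\ldots,\pi_n$ on
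$[M]$, there are Borel maps $a_t(y_{-t})$ such that, for every $y\in[0,1]^n$,
\[
 \sum_{t=1}^n\ell_t(a_t)\le\sum_{t=1}^n\ip{\pi_t}{\ell_t}+C\log^2n .
\]
\end{corollary}

\begin{proof}
Let $Q$ be the least power of two with $Q\ge\max\{16,n\}$. At coordinate $t$, let
action $i\in[Q]$ be the $(i-1)/Q$-quantile of $\pi_t$, and round its loss up to a
multiple of $1/Q$. This gives a valley $\tilde\ell_t$ whose average entry is at
most $\ip{\pi_t}{\ell_t}+3/Q$. As $y_t$ increases, each entry changes at most $2Q$
times, so $\tilde\ell_t$ takes at most $2Q^2+1$ values. Pad the sequence with zero
vectors and apply Lemma~\ref{lem:tree} with uniform $p_t$, $\rho=1/(64Q)$, and
$\lambda=2^{-10}$. Then apply Lemma~\ref{lem:lll} with the vectors $\tilde\ell_t$
as symbols.
\end{proof}

\section{Proof of the lookahead inequality}\label{sec:proof}

Let $Q$ be the least power of two with $Q\ge\max\{16,m\}$. Let
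$\Lambda=C_0\log^2Q$, where $C_0\ge1$ is a sufficiently large universal constant,
and set $\lambda=2^{-13}/\Lambda$. Put $P=M$ in case (a) and $P=m+1$ in case (b).
Only the orders of $\sigma$ and $\kappa$ matter, so from now on we take
\[
 \kappa=\Lambda+\frac{\log(4ePm^2)}\lambda,\qquad
 \sigma=\begin{cases}1&\text{in case (a)},\\ \kappa&\text{in case (b)},\end{cases}
 \qquad G_0=\frac{\kappa n}m+10\sigma\log M .
\]
We first describe the rule on one interval $I$ with a \emph{scale} $G\ge G_0$. Set
\[
 \eta=\frac{\log M}G,\qquad\theta=\eta\Lambda,\qquad R=\frac{G^2}{\sigma\log M}.
\]
Then $\eta\le\sigma\eta\le1/10$ and $\sigma\eta R=G$. We run the algorithm of
Section~\ref{sec:weights} with costs $c_t=\ell_t^-$, where $\ell_t^-\le\ell_t$ is
defined below. The interval ends with the first round in which the smallest
cumulative cost exceeds $R$, or at $n$. We will show that
\begin{equation}
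 \sum_{t\in I}\ell_t(a_t)\le L_I^*+11G+\frac{\kappa|I|}m .
 \label{eq:interval}
\end{equation}

Divide $I$ into \emph{windows}. A window ends after $m$ rounds or when $I$ ends.
In case (b), it also ends as soon as its sum of the $h_t$ reaches $1/\eta$. Ending
a window ends the current block, so each window is a union of blocks. The
\emph{range} of a window starting at $s$ is $\{s,\ldots,\min\{n,s+w\}\}$, whether
or not the window ends early.

\subsection{Encoding the labels of a window}

Let $\pi_0$ be the reference at the start of the window. At each coordinate $t$ of
its range we choose at most $P$ experts as \emph{pivots}. In case (a), all experts
are pivots. In case (b), the pivots are the $k/m$-quantiles of $\pi_0$ for
$0\le k<m$, together with the last expert. The first expert is a pivot since
$\pi_0$ is positive. The experts strictly between two consecutive pivots have
$\pi_0$-mass at most $1/m$.

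The \emph{symbol} $z_t$ records $\lfloor m\ell_t(a)\rfloor$ for each pivot $a$,
and the number of pivots whose prediction is below $y_t$. As $y_t$ increases, each
rounded loss changes at most $2m$ times and the count changes at most $P$ times.
Hence there are at most $1+P(2m+1)\le4Pm$ symbols.

For a pivot, put $\ell_t^-(a)=\lfloor m\ell_t(a)\rfloor/m$ and
$\ell_t^+(a)=\min\{1,\ell_t^-(a)+1/m\}$. For an expert $a$ between consecutive
pivots $a'$ and $a''$, put
\[
 \ell_t^+(a)=\max\{\ell_t^+(a'),\ell_t^+(a'')\},\qquad
 \ell_t^-(a)=\begin{cases}
  0,&f^{(a')}(t)<y_t\le f^{(a'')}(t),\\
  \min\{\ell_t^-(a'),\ell_t^-(a'')\},&\text{otherwise}.\end{cases}
\]
Both vectors are functions of $z_t$. We have $\ell_t^-\le\ell_t\le\ell_t^+$, and
$\ell_t^+$ is a valley. In every round of the window,
\begin{equation}
 \ip{p_t}{\ell_t^+-\ell_t^-}\le24/m .
 \label{eq:bracket}
\end{equation}
This is immediate in case (a). In case (b), the stopping rule and
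Lemma~\ref{lem:weights} give $p_t\le e^2\pi_0$. Between $a'$ and $a''$, the
difference $\ell_t^+-\ell_t^-$ is at most $1/m+|\ell_t^-(a')-\ell_t^-(a'')|$,
except for at most one pair of pivots, where it is at most $1$. On the pivots
$\ell_t^-$ has total variation at most $2$. So the left side of
\eqref{eq:bracket} is at most $(1+3e^2)/m\le24/m$.

\subsection{One block}

Fix the state of the algorithm at the start of a window. For $t$ in its range, the
symbols before $t$ determine whether $t$ lies in the window. If it does, they also
determine the start of its block $J$, the reference $\pi$, and $p_t$. We construct
distributions $q_t$ on $[M]$, depending only on the symbols $z_{-t}$ of the range,
such that every block satisfies
\begin{equation}
 \sum_{t\in J}F(q_t,\ell_t^+)\le(1+2^{13}\lambda\theta)H_J+\Lambda
 =(1+\eta)H_J+\Lambda .
 \label{eq:block}
\end{equation}
Put $H^+=\sum_{t\in J}\ip{p_t}{\ell_t^+}$. By \eqref{eq:bracket},
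$H^+\le H_J+24$. If $\theta>2^{-10}$, we take $q_t=p_t$. The sum in
\eqref{eq:block} is then at most $(1+\lambda)H^+$, which suffices. Assume from now
on that $\theta\le2^{-10}$, and set $\mu=8\theta$ and $\rho=16\theta$.

\paragraph{Step one. Set the surplus aside.}
By \eqref{eq:mass}, the surplus $s_t$ has mass $\|s_t\|_1\le\mu$. Write
\[
 p_t=(1-\mu)p_t^\flat+\nu_t,\qquad
 p_t^\flat=\frac{\min\{p_t,8\pi\}}{1-\|s_t\|_1},\qquad
 \nu_t=s_t+(\mu-\|s_t\|_1)p_t^\flat .
\]
Here $p_t^\flat\le16\pi$ is a distribution, and $\nu_t\ge0$ has mass $\mu$. Let
$H^\flat$ and $H^\sharp$ be the sums over $J$ of $\ip{p_t^\flat}{\ell_t^+}$ and
$\ip{\nu_t}{\ell_t^+}$. By Lemma~\ref{lem:surplus}, \eqref{eq:bracket}, and
$s_t\le p_t$,
\begin{equation}
 (1-\mu)H^\flat+H^\sharp=H^+,\qquad H^\flat\le2H^+,\qquad
 H^\sharp\le32\theta H_J+24+\mu H^\flat .
 \label{eq:split}
\end{equation}

\paragraph{Step two. Apply tree rounding to the rest.}
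At coordinate $t$, identify action $i\in[Q]$ with the $(i-1)/Q$-quantile of $\pi$.
Let $\tilde\ell_t(i)$ be its value of $\ell_t^+$, rounded up to a multiple of
$1/Q$. This is a valley determined by $\pi$ and $z_t$.

Spread each mass $p_t^\flat(a)$ uniformly over the interval of $a$ in the layout of
$\pi$. The resulting density is at most $16$. By \eqref{eq:mass}, it is at least
$1/4$ outside a set of length at most $8\theta$. So every interval of length
$u\ge\rho$ has mass at least $u/8$. Round its distribution function at the points
$i/Q$ down to multiples of $Q^{-2}$, and let $\tilde p_t(i)$ be the successive
differences. The mass of any union of consecutive grid cells changes by less than
$Q^{-2}$. Since $16/Q$ is a multiple of $Q^{-2}$ and $Q\ge16$, the distribution
$\tilde p_t$ is regular. Also
\[
 \ip{\tilde p_t}{\tilde\ell_t}\le\ip{p_t^\flat}{\ell_t^+}+34/Q .
\]
Indeed, the two roundings cost at most $1/Q$ each. Moving the mass of each cell to
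its left endpoint costs at most $16/Q$ times the total variation of $\ell_t^+$.

Form an input for Lemma~\ref{lem:tree} that starts at the first coordinate of $J$.
Use the vectors $\tilde\ell_t$, computed with this $\pi$, up to the end of the
range, and zero vectors afterwards. Use $\tilde p_t$ on $J$ and uniform
distributions afterwards. For $t\in J$, let $q_t^\flat$ be the output, regarded as
a distribution on the experts. It uses neither $\tilde\ell_t$ nor any distribution
after time $t$, so it depends only on $z_{-t}$. By Lemma~\ref{lem:tree} and
monotonicity of $F$,
\begin{equation}
 \sum_{t\in J}F(q_t^\flat,\ell_t^+)
 \le(1+2^{11}\lambda\theta)H^\flat+C\log^2Q .
 \label{eq:flat}
\end{equation}

\paragraph{Step three. Restore the surplus.}
Put $q_t=(1-\mu)q_t^\flat+\nu_t$ and $x=\ip{q_t^\flat}{\ell_t^+}$. Since
$(\ell_t^+-x)^2\le\ell_t^++x$,
\[
 \Var_{q_t}(\ell_t^+)\le\ip{q_t}{(\ell_t^+-x)^2}
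 \le(1-\mu)\Var_{q_t^\flat}(\ell_t^+)+\ip{\nu_t}{\ell_t^+}+\mu x .
\]
As $x\le F(q_t^\flat,\ell_t^+)$, it follows that
\[
 F(q_t,\ell_t^+)\le(1-\mu+\lambda\mu)F(q_t^\flat,\ell_t^+)
      +(1+\lambda)\ip{\nu_t}{\ell_t^+}.
\]
Sum over $J$ and use \eqref{eq:flat} and \eqref{eq:split}. This gives
\begin{align*}
 \sum_{t\in J}F(q_t,\ell_t^+)
 &\le H^++\lambda\bigl[(\mu+2^{11}\theta)H^\flat+H^\sharp\bigr]+C\log^2Q\\
 &\le(1+4160\lambda\theta)H_J+C\log^2Q .
\end{align*}
The last constant does not depend on $\lambda$, so we may take $C_0$ larger than
it. This proves \eqref{eq:block}.

\subsection{Complete proof}

Apply Lemma~\ref{lem:lll} once to the range of each window. If $t$ lies in the
window determined by $z$, use the distribution $q_t$ above and the loss
$g_t(\cdot,z)=\ell_t^+$. Otherwise use the uniform distribution and zero loss. The
resulting table defines the predictions in the window. Their total loss exceeds the
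total penalized loss by at most $\lambda^{-1}\log(4ePm^2)=\kappa-\Lambda$.

Suppose that $I$ has $W$ windows and $N$ forced restarts. It has at most $N+W$
blocks. In case (a), $W\le|I|/m+1$, and in case (b), $W\le|I|/m+1+\eta H_I$. In
both cases \eqref{eq:block} gives
\[
 \sum_{t\in I}\ell_t(a_t)\le(1+\eta)H_I+\Lambda N+\kappa W
 \le(1+2\sigma\eta)H_I+\Lambda N+\frac{\kappa|I|}m+\kappa .
\]
Let $L_I^-=\min_a\sum_{t\in I}\ell_t^-(a)$. Then $L_I^-\le L_I^*$ and
$L_I^-\le R+1\le2R$. Since $1+2\sigma\eta\le(1+4\sigma\eta)(1-\eta)$ and
$\theta/\eta=\Lambda$, Lemma~\ref{lem:weights} gives
\[
 (1+2\sigma\eta)H_I+\Lambda N\le(1+4\sigma\eta)(L_I^-+G)
 \le L_I^*+8\sigma\eta R+2G=L_I^*+10G .
\]
Finally $\kappa\le\kappa n/m\le G$. This proves \eqref{eq:interval}.

We now assemble the intervals. On an initial interval $I_0$, predict a weighted
median of the experts, with weights $p_t$ proportional to
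$\exp(-\sum_{s<t}\ell_s)$. Experts with at least half of the weight are at least as
far from $y_t$ as the median. So its loss is at most $2\ip{p_t}{\ell_t}$, as
in~\cite[Section~5.1]{gq}. The Hedge bound with learning rate
one~\cite[Lemma~3.1]{gq} states that
$\sum_{t\in I_0}\ip{p_t}{\ell_t}\le2(L^*_{I_0}+\log M)$. Hence
\[
 \sum_{t\in I_0}\ell_t(a_t)\le4L^*_{I_0}+4\log M .
\]
End $I_0$ with the first round in which its best cumulative loss exceeds $G_0$, or
at $n$. Then $L^*_{I_0}\le2G_0$. Follow it by intervals of scales
$G_0,2G_0,4G_0,\ldots$, each starting from the uniform reference.

If $I_0=[n]$, the excess loss is at most $6\min\{L^*,G_0\}+4\log M$. Otherwise
$L^*>G_0$. If an interval of scale $G$ is followed by another, then
$L^*\ge L_I^->G^2/(\sigma\log M)$. The last scale is therefore at most
$G_0+2\sqrt{\sigma L^*\log M}$, and the scales sum to at most twice this. Add
\eqref{eq:interval} over the intervals, using $\sum_IL_I^*\le L^*$ and
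$\kappa n/m\le G_0$. In either case,
\[
 \Reg(A,y)\le29\min\{L^*,G_0\}+44\sqrt{\sigma L^*\log M}+4\log M .
\]
Since $\min\{L^*,G_0\}\le\min\{L^*,\kappa n/m\}+\sqrt{10\sigma L^*\log M}$, this is
the bound in Theorem~\ref{thm:upper}.

\paragraph{What each prediction reads.}
The medians and the end of $I_0$ are determined by Borel comparisons of past
losses. After $I_0$, the state of the algorithm is a function of the endpoint of
$I_0$ and the past symbols. The symbols are Borel and take finitely many values, so
only finitely many states can occur at the start of a window. Fix one table from
Lemma~\ref{lem:lll} for each of them. At coordinate $t$, the past labels identify
the current window and its table. The entry of the table is selected by the symbols
of the range other than $z_t$, and the range ends no later than $t+w$. Thus the rule
is deterministic, proper, and Borel, and has lookahead $w$. \qed

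\section{Discussions}\label{sec:discussion}

We first prove the minimax statement.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Theorem~\ref{thm:upper}(b) and $\Reg(A,y)\le n$.

\medskip\noindent
\textbf{Step one. The lower bound for every loss budget.}
Gao and Qian~\cite[Theorem~2.3]{gq} proved that, for $w=n-1$,
\[
 \mathcal V\ge c\min\{n,\sqrt{L\log M}+\log M\}.
\]
This remains true for smaller $w$, since fewer rules are allowed. For the other
term, let $k=\min\{\lceil n/m\rceil,2\lfloor L\rfloor+1\}$ and
$S=\{1,m+1,\ldots,(k-1)m+1\}$. Take the two experts $0$ and $\mathbf 1_S$, and set
$y_t=0$ outside $S$. A prediction at $t\in S$ sees no later label of $S$. We can
therefore go through $S$ in order and make each $y_t$ the bit opposite to the
prediction. The rule loses $k$, whereas $L^*\le\lfloor k/2\rfloor\le L$. Hence
$\mathcal V\ge k/2\ge\frac12\min\{L,n/m\}$. The two bounds together give
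$\mathcal V\ge c\,\mathcal R$.

\medskip\noindent
\textbf{Step two. Two constant experts.}
Let $\widehat y_t\in\{0,1\}$ be the predictions. On binary labels, the excess loss
over the expert $0$ is $\sum_t\widehat y_t(1-2y_t)$. Take
$k=\lfloor n/(4m)\rfloor\ge5$ consecutive segments, each consisting of $3m$ free
labels followed by $m$ zeros. Set all remaining labels to zero. The coordinates
whose labels are fixed at zero contribute nonnegative terms to the sum.

Choose the free labels segment by segment. Given the earlier segments, the
contribution of the free coordinates of the current segment is an integer-valued
function $g(x)$ of their labels $x\in\{0,1\}^{3m}$ alone. It has mean zero for
uniform $x$, because $\widehat y_t$ does not depend on $y_t$. If $g$ is not
identically zero, choose $x$ with $g(x)\ge1$. Otherwise choose all ones.

Suppose that the first case occurs $k_1$ times. The excess over the expert $0$ is
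at least $k_1\ge0$, so we are done if $k_1\ge k/6$. If $k_1<k/6$, there are at least
$5mk/2$ ones. The loss of the expert $0$ then exceeds that of the expert $1$ by at
least $5mk-n\ge m(k-4)\ge k/6$, and the loss of the rule is no smaller.
\end{proof}

In the worst case, nothing is gained by letting the rule choose which $w$ later
labels to read, even adaptively. Take the constant experts $0$ and $1$, and
consider the first coordinate $t$ whose label has not been fixed. Run the rule
there, setting to $1/2$ every unfixed label that it reads. Then make $y_t$ the bit
opposite to its prediction. Each such step fixes at most $m$ labels, and both
experts have the same loss at the label $1/2$. Repeating the step forces excess
loss at least $n/(2m)$.

Two limitations remain. Our rule is not computationally efficient, since the tree
and the tables have exponential size. Our bounds also leave a logarithmic gap. In
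particular, at $w=n-1$ the bound \eqref{eq:intro} exceeds that of~\cite{gq} by an
additive term of order $\min\{L^*,\log^2n\,\log(Mn)\}$. We do not know whether the
term $C\log^2n$ in Corollary~\ref{cor:fixed} can be replaced by a constant. We do
expect that the two cases of Theorem~\ref{thm:upper} can be merged.

\paragraph{Conjecture (A price of lookahead independent of $M$).}
Theorem~\ref{thm:upper} holds with $\sigma=1$ and $\kappa$ a fixed power of
$\log(2m)$.

\section*{AI use disclosure}

This manuscript, including its proofs, was produced by an AI system. It has not been
independently refereed.

\begin{thebibliography}{99}

\bibitem{afghis}
G.~Aggarwal, A.~Fiat, A.~V.~Goldberg, J.~D.~Hartline, N.~Immorlica, and M.~Sudan.
Derandomization of auctions. \emph{Games and Economic Behavior}, 72(1):1--11, 2011.

\bibitem{as}
N.~Alon and J.~H.~Spencer. \emph{The Probabilistic Method}. Wiley, fourth edition,
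2016.

\bibitem{abku}
Y.~Azar, A.~Z.~Broder, A.~R.~Karlin, and E.~Upfal. Balanced allocations.
\emph{SIAM Journal on Computing}, 29(1):180--200, 1999.

\bibitem{bnw}
O.~Ben-Zwi, I.~Newman, and G.~Wolfovitz. Hats, auctions and derandomization.
\emph{Random Structures \& Algorithms}, 46(3):478--493, 2015.

\bibitem{bhkl}
S.~Butler, M.~T.~Hajiaghayi, R.~D.~Kleinberg, and T.~Leighton. Hat guessing games.
\emph{SIAM Journal on Discrete Mathematics}, 22(2):592--605, 2008.

\bibitem{cover}
T.~M.~Cover. Behavior of sequential predictors of binary sequences. In
\emph{Transactions of the Fourth Prague Conference on Information Theory}, 1965.

\bibitem{fs}
Y.~Freund and R.~E.~Schapire. A decision-theoretic generalization of on-line
learning and an application to boosting. \emph{Journal of Computer and System
Sciences}, 55(1):119--139, 1997.

\bibitem{gq}
P.~Gao and J.~Qian. A minimax optimal leave one out bound for bounded losses.
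arXiv:2611.31972, 2026.

\bibitem{hlw}
D.~Haussler, N.~Littlestone, and M.~K.~Warmuth. Predicting $\{0,1\}$-functions on
randomly drawn points. \emph{Information and Computation}, 115(2):248--292, 1994.

\bibitem{hzc}
D.~van der Hoeven, N.~Zhivotovskiy, and N.~Cesa-Bianchi. A regret-variance
trade-off in online learning. arXiv:2206.02656, 2022.

\bibitem{hrw}
M.~M.~H{\o}gsgaard, P.~Rebeschini, and T.~Wegel. Aggregation with exponential
weights is optimal in expectation. arXiv:2607.02247, 2026.

\bibitem{ls}
R.~Livni and S.~Singla. Adversarial online classification with a preview.
arXiv:2608.29503, 2026.

\bibitem{long}
P.~M.~Long. The complexity of learning according to two models of a drifting
environment. In \emph{Proceedings of COLT}, 1998.

\bibitem{ptw}
Y.~Peres, K.~Talwar, and U.~Wieder. Graphical balanced allocations and the
$(1+\beta)$-choice process. \emph{Random Structures \& Algorithms},
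47(4):760--775, 2015.

\bibitem{qx}
J.~Qian and J.~Xu. Multiplicative oracle inequalities for transductive learning via
level-set aggregation. arXiv:2603.02043, 2026.

\bibitem{wh}
S.~Walker and N.~L.~Hjort. On Bayesian consistency. \emph{Journal of the Royal
Statistical Society, Series B}, 63(4):811--821, 2001.

\bibitem{yjsw}
P.~Yan, J.~Jeong, N.~Sagan, and T.~Weissman. Universal discrete filtering with
lookahead or delay. arXiv:2501.10609, 2025.

\end{thebibliography}

\end{document}
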